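# Trembling Hands Are Enough Exploration in Mean Field Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a trembling-hand-perfect mean field equilibrium (T-MFE), agents err with a fixed probability $\epsilon$ and optimize knowing that they will. We ask whether these errors reveal enough about an unknown model to learn the equilibrium. In general they do not, since valuable states can be visited exponentially rarely. Under strategic complementarities they do. We prove that if some trembling strategy reaches an interval of states with probability $q$, then every trembling strategy reaches it with probability at least $2(q/2)^\kappa$, where $\kappa=\ln\epsilon/\ln(1-\epsilon/(|\mathcal A|-1))$. The strategies may depend on the history, the bound involves neither the horizon nor the number of states, and the exponent is optimal. Consequently, trembling-hand Q-values can be learned from passive observations with polynomial sample complexity independent of the number of states. An approximate T-MFE can also be learned online, with no simulator and no covering, mixing or contraction assumption.

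## 1 Introduction

Games with *strategic complementarities* describe populations in which high states and high actions reinforce one another (Milgrom and Roberts, 1990; Adlakha and Johari, 2013). A running example is a reputation ladder, on which effort moves an agent up one rung and a lapse sends it to the bottom.

Lee, Rengarajan, Kalathil and Shakkottai (2021) study reinforcement learning in such games. Their agents tremble with probability $\epsilon$ and account for this in their values, so that exploration is consistent with self-interest. Trembles ensure that every action is tried at the states that are visited. They do not obviously ensure that the right *states* are visited. The simulator-based model-free bound of Lee et al. is expressed in terms of a covering time, and their online bound relies on new agents being born into every state. On the ladder, the covering time is exponential in the number of rungs.

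We therefore ask: **do trembles alone take a population to the states that matter for its best response?** Complementarities were assumed in order to make best responses monotone. We show that they also give a positive answer to this question.

**Main Contributions:**

(i) We prove a Harnack inequality that compares the state distributions of any two trembling strategies, with the optimal exponent $\kappa$ (Theorem 1).

(ii) We show that fitted iteration with isotonic regression learns trembling-hand Q-values to accuracy $\delta$ from $\tilde O(\delta^{-\kappa-2})$ passive samples. For fixed $\epsilon$ and $|\mathcal A|$, the bound is polynomial in the horizon and independent of $|\mathcal S|$ (Theorem 2).

(iii) We give a simulator-free algorithm for finding an approximate T-MFE, in which the number of agents observed per round is logarithmic in $|\mathcal S|$ (Theorem 3).

(iv) We show that order $\delta^{-\kappa}$ samples are necessary in (ii). Exponentially many are necessary if transitions are merely monotone, or if the target values ignore the trembles (Proposition 1).

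**Related Work:** Undirected exploration is exponentially slow in the worst case. Liu and Brunskill (2018) bound its covering time through the smallest stationary probability and a spectral gap, and the ladder is their example of a hard problem. Dann et al. (2022) analyze $\epsilon$-greedy learning through a myopic exploration gap. Their sufficient conditions on the dynamics are bounded density ratios, short covering times, or transition laws that barely depend on the action. None of these follows from complementarities.

Power-law comparisons between a source and a target distribution are known as transfer exponents (Kpotufe and Martinet, 2018). Nguyen-Tang and Arora (2024) use such exponents as a hypothesis on the data in offline learning. Simulator-free learning in mean field games has been analyzed under contraction together with reachability or mixing conditions (Zaman et al., 2023; Yardim et al., 2023), and under a herding condition (Zeng et al., 2024).

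Our work differs in that coverage is derived from the structure of the game, for all strategies at once. The form of the inequality resembles the dimension-free Harnack inequality of Wang (1997). Its proof draws on the duality of Siegmund (1976) and on the selection of level-set components used in morphological reconstruction (Vincent, 1993). The algorithms combine it with known tools: error propagation in fitted iteration (Munos and Szepesvári, 2008), monotone value approximation (Jiang and Powell, 2015), and increasing best-response dynamics (Adlakha and Johari, 2013; Lee et al., 2021).

## 2 Mean Field Games and Trembling Strategies

**Games with Strategic Complementarities (MFG-SC):** The states are $\mathcal S=\{0,\dots,d\}$ and the actions are $\mathcal A=\{0,\dots,m-1\}$, with $m\ge2$. A mean field $z$ is a distribution on $\mathcal S$, and mean fields are ordered by stochastic dominance $\preceq$. An agent receives a reward $r(s,a,z)\in[-1,1]$ and moves according to $P(\cdot|s,a,z)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

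Write $p_i(s,a,z)=P(\{i,\dots,d\}|s,a,z)$. As in Definition 1 of Lee et al. (2021), the game is an MFG-SC if:

- $r$ and each $p_i$ are non-decreasing in $s$, and have increasing differences in each of the pairs $(s,a)$, $(s,z)$ and $(a,z)$;
- each $p_i$ is also non-decreasing in $a$ and in $z$.

**MFG-SC Example - Reputation Ladder:** Suppose that an agent moves by a stochastically monotone kernel with probability $q(s,a,z)$, and otherwise falls to $0$. The conditions on $P$ hold whenever $q$ is non-decreasing and has increasing differences in each pair of arguments. *The ladder* is the special case in which action $0$ leads to state $0$ and every other action leads to $\min(s+1,d)$. There $p_i(s,a)=\mathbf 1\{s\ge i-1\}\mathbf 1\{a\ge1\}$ for $i\geq1$.

**Trembles:** Fix $\epsilon\in(0,1/2]$ and put
$$\tau=\frac{\epsilon}{m-1},\qquad \kappa=\frac{\ln\epsilon}{\ln(1-\tau)}\ge1 .$$
For $\alpha:\mathcal S\to\mathcal A$, the *trembling-hand strategy* $\mu_\alpha$ plays $\alpha(s)$ with probability $1-\epsilon$ and each other action with probability $\tau$. More generally, a *behavior* is any rule that gives every action probability at least $\tau$, conditionally on the history. The play of an $\epsilon$-greedy learner with these trembles is a behavior.

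For $v\in\mathbb R^{\mathcal A}$, the largest and smallest expectations of $v$ available to a behavior are
$$G(v)=(1-m\tau)\max_a v_a+\tau\sum_a v_a,\qquad G_-(v)=(1-m\tau)\min_a v_a+\tau\sum_a v_a .$$
The TQ-value function $Q^*_z$ is the fixed point of the $\gamma$-contraction
$$F_z(Q)(s,a)=r(s,a,z)+\gamma\sum_{s'}P(s'|s,a,z)\,G(Q(s',\cdot))$$
(Lee et al., 2021, Proposition 1). The optimal trembling-hand value is $V^*_z(s)=G(Q^*_z(s,\cdot))$, and $V_{\mu,z}$ denotes the value of $\mu$.

**Approximate T-MFE:** Let $P_{\mu,z}$ be the state kernel under $\mu$, and let $\Phi(z,\mu)=zP_{\mu,z}$ be the McKean-Vlasov update. Write $\langle z,g\rangle=\sum_s z(s)g(s)$ and $\operatorname{dist}(z,z')=\max_i|z([i,d])-z'([i,d])|$.

**Definition 1.** A pair $(\mu_\alpha,z)$ is a *$\delta$-T-MFE* if
$$\langle z,V^*_z-V_{\mu_\alpha,z}\rangle\le\delta\quad\text{and}\quad\operatorname{dist}(\Phi(z,\mu_\alpha),z)\le\delta .$$

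Optimality is averaged over $z$ because unreachable states cannot be sampled without a simulator.

## 3 A Harnack Inequality for Trembling Strategies

For $g:\mathcal S\to\mathbb R$, let $\|g\|_V=|g(0)|+\sum_{s\ge1}|g(s)-g(s-1)|$. The indicator of an interval has norm $1$ if the interval contains $d$, and norm $2$ otherwise.

**Theorem 1.** *In an MFG-SC, fix an initial distribution and any sequence of mean fields. For all behaviors $\pi,\pi'$, all times $t$ and all $g\ge0$,*
$$\mathbb E^{\pi'}g(s_t)\le\|g\|_V^{1-1/\kappa}\,\big(\mathbb E^{\pi}g(s_t)\big)^{1/\kappa}.$$
*In particular, for every interval $J$ and every state $i$,*
$$\mathbb P^\pi(s_t\in J)\ge2\Big(\tfrac12\mathbb P^{\pi'}(s_t\in J)\Big)^{\kappa},\qquad \mathbb P^\pi(s_t\ge i)\ge\mathbb P^{\pi'}(s_t\ge i)^\kappa .$$

The exponent is optimal for every $\epsilon$ and $m$. On the ladder started at $0$, the event $s_d=d$ has probability $(1-\tau)^d$ under $\alpha\equiv1$. Under $\alpha\equiv0$ it has probability $\epsilon^d=(1-\tau)^{\kappa d}$. Letting $d$ grow rules out any smaller exponent, even with a constant factor. For $\epsilon=0.3$, the exponent is about $3.4$ with two actions and $15.4$ with five.

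A special case explains the role of complementarities. Take two actions, and play the higher one with constant probability $q$. The increments $p_i(s,a)-p_i(s-1,a)$ form the nonnegative Siegmund dual matrix of action $a$. Increasing differences say that this matrix grows entrywise with $a$. Hence $\mathbb P(s_t\ge i)=\sum_j w_jq^j$ with $w_j\ge0$ and $\sum_j w_j\le1$, and Jensen's inequality compares $q=\epsilon$ with $q=1-\epsilon$.

This argument fails for intervals, whose probabilities are differences of tails. It also fails for adaptive behaviors, which destroy monotonicity. The proof in Appendix A instead follows the best and the worst behavior simultaneously, through a common decomposition into intervals.

Applying the theorem with initial distribution $z$ and $\pi=\mu_\alpha$ gives the following.

**Corollary 1.** *Suppose that $z=\Phi(z,\mu_\alpha)$. An agent who starts from $z$ and deviates to any behavior lies in an interval $J$, at any given time, with probability at most $2(z(J)/2)^{1/\kappa}$.*

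Thus a stationary population already samples the places that a trembling deviator is likely to reach.

## 4 Learning TQ-Values from Passive Observations

Fix a mean field $z$. We observe independent transitions $(s,a,r,s')$, where $s\sim\sigma$, each action has conditional probability at least $\tau$, $r=r(s,a,z)$ and $s'\sim P(\cdot|s,a,z)$.

> **Algorithm 1: Isotonic TQ-Iteration**
>
> 1. Set $Q_0=0$.
> 2. For $k=1,\dots,T$, take $n$ fresh transitions and form the targets $Y=r+\gamma G(Q_{k-1}(s',\cdot))$. For each $a$, let $Q_k(\cdot,a)$ be a non-decreasing function $\mathcal S\to[-H,H]$ that minimizes the squared error on the transitions with action $a$.
> 3. Return $Q_T$.

For an accuracy $\delta\in(0,1]$, set
$$T=\lceil H\ln(6H/\delta)\rceil,\qquad \lambda=\Big(\frac{\delta}{48mH^2}\Big)^{\kappa}.\tag{1}$$
The data need only represent *one* behavior $\pi$, started from the distribution $\nu$ of interest. Precisely, for some $C\ge1$,
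$$\mathbb P^\pi_\nu(s_t\in J)\le C\sigma(J)+\lambda\quad\text{for all }t<2T\text{ and all intervals }J.\tag{2}$$
This holds with $C=1$ and $\sigma=\nu=z$ for a snapshot of a stationary population. It holds with $C=2T$ if each transition is taken at a uniformly random time from a separate episode of $\pi$ of length $2T$.

**Theorem 2.** *In an MFG-SC, assume (2), and let $M=CH^4/(\tau\lambda\delta^2)$ and $\beta\in(0,1/2]$. If $n\ge c_0M\ln(M/\beta)$, where $c_0$ is an absolute constant, then with probability at least $1-\beta$,*
$$\sum_s\nu(s)\max_a|Q_T(s,a)-Q^*_z(s,a)|\le\delta ,\tag{3}$$
*and any greedy rule $\hat a$ for $Q_T$ satisfies $\langle\nu,V^*_z-V_{\mu_{\hat a},z}\rangle\le3H\delta$.*

For a snapshot, with $\epsilon$ and $m$ fixed, the total number of samples is $\tilde O(H^{2\kappa+5}\delta^{-\kappa-2})$.

## 5 Online Learning of Approximate T-MFE

We now let the population evolve. It is a continuum, starts at the lowest state, and takes one McKean-Vlasov step per round. The learner announces a strategy and sees the transitions of $N$ independently sampled agents. It knows neither the model nor the mean field.

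Given $\delta\in(0,1]$ and $\beta\in(0,1/2]$, put $\theta=\delta/(12H)$ and $\eta=\delta/(30mH^2)$. Define $T$ and $\lambda$ by (1) with accuracy $\theta\eta$, and set
$$\iota=\frac{\lambda}{20T},\qquad R=\Big\lceil\frac d\iota+\frac m\eta\Big\rceil+1,\qquad n'=\Big\lceil\iota^{-2}\ln\frac{4(m+2)R}{\beta}\Big\rceil .$$
Let $n$ be the batch size of Theorem 2 for accuracy $\theta\eta$, $C=1$ and failure probability $\beta/(2R)$. Let $N=Tn+n'$.

> **Algorithm 2: Online Isotonic TQ-Learning**
>
> Start from $\alpha_0\equiv0$, with $z_0$ the point mass at $0$. For $k=0,1,\dots$:
>
> 1. The population plays $\mu_{\alpha_k}$ and moves to $z_{k+1}=\Phi(z_k,\mu_{\alpha_k})$. Observe $N$ transitions.
> 2. Run Algorithm 1 on the first $Tn$ of them, obtaining $\hat Q$ and a greedy rule $\hat a$. Let $\hat z$ and $\hat z'$ be the empirical laws of the current and next states in the last $n'$.
> 3. If $\operatorname{dist}(\hat z,\hat z')>3\iota$, set $\alpha_{k+1}=\alpha_k$ and go to the next round.
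> 4. For each $a$, let $t_a$ be the least $s$ with $\hat z(\{s'\le s:\hat a(s')=a\})>2\eta$, or $\infty$ if there is none. Set $\alpha_{k+1}(s)=\max(\{\alpha_k(s)\}\cup\{a:t_a\le s\})$.
> 5. If $\langle\hat z,\alpha_{k+1}-\alpha_k\rangle\le2\eta$, stop. The result is the current configuration $(\mu_{\alpha_k},z_k)$.

**Theorem 3.** *In every MFG-SC, with probability at least $1-\beta$, Algorithm 2 stops within $R$ rounds at a $\delta$-T-MFE. For an absolute constant $c_1$,*
$$N\le(mH/\delta)^{c_1\kappa}\ln(|\mathcal S|/\beta),\qquad R\le|\mathcal S|\,(mH/\delta)^{c_1\kappa}.$$

**Remark 1.** Theorem 5 of Lee et al. (2021) bounds the distance to an exact equilibrium, which is a different criterion. It uses regeneration and Lipschitz assumptions. Its number of agents is at least linear in $|\mathcal S|$ and, without contraction, exponential in the number of rounds. Theorem 3 does not even require continuity in $z$.

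## 6 Lower Bounds

Consider an estimator that sees $N$ transitions from a stationary population $z$ and must achieve (3), with $\nu=z$, with probability at least $3/4$. The rewards are observed but not known in advance.

**Proposition 1.**

*(i) On the ladder with $H=d+1$, accuracy $\delta=(1-\tau)^d/3$ requires $N\ge\frac12(3\delta)^{-\kappa}$.*

*(ii) On the same ladder, estimating the ordinary optimal Q-function, which ignores trembles, to accuracy $1/3$ requires $N\ge\frac12\epsilon^{-d}$.*

*(iii) Let $m=2$, $\epsilon=1/3$ and $H=6d$. Let action $0$ move one step down and action $1$ one step up, truncated to $\mathcal S$. Then accuracy $1/5$ requires $N\ge2^{d-1}$.*

In (i) the horizon is logarithmic in $1/\delta$, so the exponent $\kappa+2$ in Theorem 2 is within $2$ of the best possible. By (ii), accounting for one's own trembles makes the difference between polynomial and exponential sample complexity.

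The walk in (iii) satisfies every MFG-SC condition except increasing differences of $p_i$ in $(s,a)$: the effect of an action on $p_i$ vanishes once $s$ is well above $i$. The additive dynamics $(s+a-w)_+$ simulated by Lee et al. fail this condition for the same reason. Our theorems concern their definition of MFG-SC and do not cover those simulations.

## 7 Conclusions

Under strategic complementarities, all trembling strategies visit the same intervals of states, up to a power that we determined exactly. This removes the need for coverage assumptions when learning trembling-hand values and approximate equilibria. We have not determined the minimax learning exponent within $[\kappa,\kappa+2]$. Our proofs also use a total order on the states, and the case of multidimensional lattices remains open.

## A Proofs of Results in Section 3

If $\kappa=1$, then $m\tau=1$, there is only one behavior, and Theorem 1 is trivial. Assume $\kappa>1$, and put
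$$b=\frac1{\kappa-1},\qquad c=\frac{\tau}{1-\tau}.$$
Let $v_{(1)}\le\dots\le v_{(m)}$ be the ordered coordinates of $v\in\mathbb R^{\mathcal A}$. Then $G(v)=\sum_iq_iv_{(i)}$, where $q_m=1-\epsilon$ and $q_i=\tau$ for $i<m$. For $1\le k\le m-1$, define
$$h_k(v)=\sum_{i>k}q_i\,(v_{(i)}-v_{(k)})=\sum_{j=k}^{m-1}(1-j\tau)\,(v_{(j+1)}-v_{(j)}).\tag{4}$$

**Lemma 1.** *For all $v\in\mathbb R^{\mathcal A}$ and $w\ge0$,*
$$|G(v+w)-G(v)|+c\sum_{k=1}^{m-1}|h_k(v+w)-h_k(v)|\le\max_aw_a .$$

*Proof.* Cut the segment from $v$ to $v+w$ into finitely many pieces, on each of which the order of the coordinates is fixed. On one piece, label the coordinates $1,\dots,m$ in that order. There $G$ and $h_k$ agree with the linear forms $\bar G(x)=\sum_i q_ix_i$ and $\bar h_k(x)=\sum_{i>k}q_i(x_i-x_k)$. It suffices to show that $|\bar G(x)|+c\sum_k|\bar h_k(x)|\le1$ on $[0,1]^m$. By convexity we may take $x=\mathbf 1_B$ for a set $B$ of coordinates.

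For a unit vector $e_i$ with $i<m$, the value $\bar h_k(e_i)$ is $\tau$ if $k<i$, is $-(1-i\tau)$ if $k=i$, and is $0$ if $k>i$. Hence $c\sum_k|\bar h_k(e_i)|=c(1-\tau)=\tau$.

If $m\notin B$, the expression is at most $2\tau|B|\le2\epsilon\le1$. If $m\in B$, then $\bar G(\mathbf 1_B)=1-\tau|B^c|$ and $\bar h_k(\mathbf 1_B)=-\bar h_k(\mathbf 1_{B^c})$. The expression is then at most $1-\tau|B^c|+\tau|B^c|=1$. ∎

For a fixed mean field, let $Pg(s,a)=\sum_{s'}P(s'|s,a,z)g(s')$, and define
$$Ug(s)=G(Pg(s,\cdot)),\qquad Lg(s)=G_-(Pg(s,\cdot)).$$
Both operators are monotone and positively homogeneous. The operator $U$ is subadditive and $L$ is superadditive.

Say that a pair of functions $(u,\ell)$ has *cost at most $B$* if there are finitely many intervals $J_j$, weights $\omega_j\ge0$ and factors $\varphi_j\in(0,1]$ such that
$$u\le\sum_j\omega_j\mathbf 1_{J_j},\qquad \ell\ge\sum_j\omega_j\varphi_j\mathbf 1_{J_j},\qquad\sum_j\omega_j\varphi_j^{-b}\|\mathbf 1_{J_j}\|_V\le B.\tag{5}$$

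For $g\ge0$, let $\mathcal C(g,y)$ be the set of maximal intervals of $\{g>y\}$. We will use the layer-cake identities
$$g=\int_0^\infty\sum_{J\in\mathcal C(g,y)}\mathbf 1_J\,dy,\qquad\|g\|_V=\int_0^\infty\sum_{J\in\mathcal C(g,y)}\|\mathbf 1_J\|_V\,dy.\tag{6}$$
All integrands in $y$ below are step functions, so the integrals are finite sums.

**Lemma 2.** *For every interval $I$, the pair $(U\mathbf 1_I,L\mathbf 1_I)$ has cost at most $\|\mathbf 1_I\|_V$.*

*Proof.* Let $f(s)=(P(I|s,a,z))_{a\in\mathcal A}$. Put $u=G\circ f$, $\ell=G_-\circ f$ and $g_k=h_k\circ f$. Since $f\ge0$, we have $u\ge g_1\ge\dots\ge g_{m-1}\ge0$.

*Step 1: a variation bound.* If $I=[i,j]$, then $f=p_i-p_{j+1}$, where $p_{d+1}=0$. Extend all of these functions by $0$ at $s=-1$.

For any tail $p$, the vector $p(s,\cdot)-p(s-1,\cdot)$ is nonnegative and is largest at $a=m-1$. For $s\ge1$ this follows from monotonicity in $s$ and increasing differences. For $s=0$ it follows from monotonicity in $a$. The maxima of these vectors therefore sum over $s$ to $p(d,m-1)\le1$.

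Pass from $f(s-1)$ to $f(s)$ by adding the increment of $p_i$ and then subtracting that of $p_{j+1}$. Applying Lemma 1 to both moves and summing over $s$ gives
$$\|u\|_V+c\sum_k\|g_k\|_V\le\|\mathbf 1_I\|_V.\tag{7}$$

*Step 2: the factors.* Let $\rho_0=1$, and let $\rho_k=(m-k)\tau/(1-k\tau)$ for $1\le k\le m-1$. For these $k$ we have $(1-\rho_k)(1-k\tau)=1-m\tau$, so the sequence is decreasing. By (4),
$$\sum_{k=1}^{m-1}(\rho_{k-1}-\rho_k)g_k=\sum_{j=1}^{m-1}(1-\rho_j)(1-j\tau)(f_{(j+1)}-f_{(j)})=u-\ell.\tag{8}$$
We also claim that
$$\rho_k^{-b}\le1+ck.\tag{9}$$
Equality holds for $k=0$. It holds for $k=1$ because $\rho_1=\epsilon/(1-\tau)=(1-\tau)^{\kappa-1}$.

If $k\ge2$, then $m\ge3$ and $\tau\le1/4$. Thus $\epsilon\le(1-\tau)^2$, which gives $b\le1$. With $x=1/\rho_1-1$, we have $1/\rho_k=1+x\frac{m-1}{m-k}\le1+kx$. Concavity gives $(1+kx)^b-1\le k((1+x)^b-1)=kc$, which proves (9).

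*Step 3: the decomposition.* Decompose $u$ by (6). For $J\in\mathcal C(u,y)$, define its *rank* as the largest $k$ such that $J$ meets $\{g_k>y\}$, or $0$ if there is none. Give an interval of rank $k$ the factor $\rho_k$. The first condition in (5) holds with equality.

Fix a state $s$. For $y<u(s)$, let $k(y)$ be the rank of the interval at level $y$ that contains $s$. If $y<g_k(s)$, then $k(y)\ge k$. Hence, by (8),
$$\int_0^{u(s)}(1-\rho_{k(y)})\,dy\ge\sum_k(\rho_{k-1}-\rho_k)g_k(s)=u(s)-\ell(s).$$
This is the second condition in (5).

Finally, let $J\in\mathcal C(u,y)$ have rank at least $k\geq 1$. Then $J$ meets $\{g_k>y\}\subseteq\{u>y\}$, so it contains some $J'\in\mathcal C(g_k,y)$. Different $J$ give different $J'$, and $J'\subseteq J$ implies $\|\mathbf 1_J\|_V\le\|\mathbf 1_{J'}\|_V$. By (9) and (6), the last sum in (5) is at most $\|u\|_V+c\sum_k\|g_k\|_V$. Now apply (7). ∎

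**Proof of Theorem 1.** Suppose that $(u,\ell)$ satisfies (5). Then $Uu\le\sum_j\omega_jU\mathbf 1_{J_j}$ and $L\ell\ge\sum_j\omega_j\varphi_jL\mathbf 1_{J_j}$. Substitute the decompositions of Lemma 2, multiplying the weights and multiplying the factors. This shows that $(Uu,L\ell)$ also has cost at most $B$.

By (6), the pair $(g,g)$ has cost at most $\|g\|_V$. The same therefore holds for $u=U_0\cdots U_{t-1}g$ and $\ell=L_0\cdots L_{t-1}g$, where the subscripts refer to the mean field at each time.

Let $\nu$ be the initial distribution. Backward induction gives $\mathbb E^{\pi'}g(s_t)\le\langle\nu,u\rangle$ and $\mathbb E^\pi g(s_t)\ge\langle\nu,\ell\rangle$. Since $b(1-1/\kappa)=1/\kappa$, Hölder's inequality yields
$$\langle\nu,u\rangle\le\sum_j\omega_j\nu(J_j)\le\Big(\sum_j\omega_j\varphi_j\nu(J_j)\Big)^{1/\kappa}\Big(\sum_j\omega_j\varphi_j^{-b}\nu(J_j)\Big)^{1-1/\kappa}.$$
The first sum on the right is at most $\langle\nu,\ell\rangle$. The second is at most $\|g\|_V$, because $\nu(J_j)\le1\le\|\mathbf 1_{J_j}\|_V$. ∎

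## B Proofs of Results in Section 4

For a rule $\alpha$, let $\Delta_\alpha(s)=\max_aQ^*_z(s,a)-Q^*_z(s,\alpha(s))\in[0,2H]$. The average of $Q^*_z(s,\cdot)$ under $\mu_\alpha$ equals $V^*_z(s)-(1-m\tau)\Delta_\alpha(s)$. Iterating the Bellman equation gives
$$V^*_z-V_{\mu_\alpha,z}=(1-m\tau)\sum_{t\ge0}\gamma^tP_{\mu_\alpha,z}^t\Delta_\alpha.\tag{10}$$

Put $y_0=\delta/(6H)$ and $\xi_k=Q_k-F_z(Q_{k-1})$.

**Lemma 3.** *With probability at least $1-\beta$, the following holds for all $k\le T$ and all $a$. Every interval $J$ throughout which $\xi_k(\cdot,a)>y_0$, or throughout which $\xi_k(\cdot,a)<-y_0$, has $\sigma(J)<\lambda/C$.*

*Proof.* Condition on the earlier batches, and let $n_0=n\tau\lambda/(4C)$. We use two events.

*Every interval of $\sigma$-mass at least $\lambda/C$ contains at least $n_0$ samples with each action.* Generate the states by applying the quantile function of $\sigma$ to uniform variables. The preimage of such an interval contains, up to endpoints, one of at most $2C/\lambda$ fixed cells of length $\lambda/(2C)$. By the Chernoff bound, this event fails with probability at most $(2mC/\lambda)e^{-n_0/4}$.

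*On every interval containing at least $n_0$ samples with action $a$, the average of $Y-F_z(Q_{k-1})(s,a)$ over those samples is less than $y_0$ in absolute value.* Given the sampled states and actions, these differences are independent and centered, and $|Y|\le H$. There are at most $n^2$ sets of samples to consider. By Hoeffding's inequality, this event fails with probability at most $2n^2e^{-n_0y_0^2/(2H^2)}$.

Over all batches, the failure probability is at most $T(2n^2+2mC/\lambda)e^{-n/(288M)}$. Since $T\le M$ and $mC/\lambda\le M$, this is at most $\beta$ when $c_0$ is large enough.

Assume both events and fix $a$. The isotonic fit partitions the sampled states into maximal blocks on which it is constant. The residuals $Y-Q_k$ have zero sum on each block, and nonnegative sum on each initial segment of a block (Robertson et al., 1988, Chapter 1).

The function $F_z(Q_{k-1})(\cdot,a)$ is non-decreasing, so $\xi_k$ is non-increasing within each block. A maximal run of sampled states with $\xi_k>y_0$ therefore meets each block in an initial segment. Summing over the samples in the run gives
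$$\sum\big(Y-F_z(Q_{k-1})\big)=\sum(Y-Q_k)+\sum\xi_k\ge\sum\xi_k .$$
The average on the left thus exceeds $y_0$. By the second event, the run has fewer than $n_0$ samples.

The samples in $J$ with action $a$, if any, lie in one such run. The first event then gives $\sigma(J)<\lambda/C$. The other sign is symmetric, using final segments of blocks. ∎

**Proof of Theorem 2.** Work on the event of Lemma 3. Let $g=(\pm\xi_k(\cdot,a)-y_0)_+$ and $t<2T$. By (2), every $J\in\mathcal C(g,y)$ satisfies $\mathbb P^\pi_\nu(s_t\in J)\le2\lambda$. The number $\langle\nu,U^t\mathbf 1_J\rangle$ is the probability of $s_t\in J$ under some behavior, so Theorem 1 bounds it by $2\lambda^{1/\kappa}$.

The function $\xi_k(\cdot,a)$ is a difference of non-decreasing functions with values in $[-H,H]$. Hence
$$\int_0^\infty|\mathcal C(g,y)|\,dy=g(0)+\sum_{s\ge1}(g(s)-g(s-1))_+\le2H .$$
By (6) and subadditivity, $\langle\nu,U^tg\rangle\le4H\lambda^{1/\kappa}$. The function $E_k=\max_a|\xi_k(\cdot,a)|$ is at most $y_0$ plus the sum of $2m$ such functions $g$. Therefore
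$$\langle\nu,U^tE_k\rangle\le y_0+8mH\lambda^{1/\kappa}=\frac{\delta}{3H}.$$

Let $W_k(s)=G(|Q_k(s,\cdot)-Q^*_z(s,\cdot)|)$. Since $|G(v)-G(v')|\le G(|v-v'|)$, we have $W_k\le E_k+\gamma UW_{k-1}$. Also $W_0\le H$. For $t\le T$, it follows that
$$\langle\nu,U^tW_T\rangle\le\sum_{j<T}\gamma^j\langle\nu,U^{t+j}E_{T-j}\rangle+\gamma^TH\le\frac\delta3+\frac\delta6=\frac\delta2 .$$
We have $\max_a|Q_T-Q^*_z|\le W_T/(1-\epsilon)\le2W_T$, so taking $t=0$ proves (3). Moreover $\Delta_{\hat a}\le4W_T$. By (10), the loss of $\mu_{\hat a}$ is at most $2H\delta+2H^2\gamma^T\le3H\delta$. ∎

## C Proofs of Results in Section 5

The next lemma is the standard monotonicity property of these games (Adlakha and Johari, 2013; Lee et al., 2021, Proposition 2). We include the short proof.

**Lemma 4.** *$Q^*_z(s,a)$ is non-decreasing in $s$. For $a'\le a$, the difference $Q^*_z(s,a)-Q^*_z(s,a')$ is non-decreasing in $s$ and in $z$.*

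*Proof.* Fix $z\preceq z'$, use primes for quantities at $z'$, and iterate $F_z$ and $F_{z'}$ from $0$. Suppose that the current values $V$, $V'$ and $V'-V$ are non-decreasing. Then the next iterates $Q=r+\gamma PV$ and $Q'=r'+\gamma P'V'$ are non-decreasing in $s$ and have increasing differences in $(s,a)$. Their difference
$$D=Q'-Q=(r'-r)+\gamma(P'-P)V+\gamma P'(V'-V)$$
is non-decreasing in $s$ and in $a$.

Let $s<\bar s$. Let $a$ maximize $Q'(s,\cdot)$ and let $\bar a$ maximize $Q(\bar s,\cdot)$. Then
$$Q'(\bar s,a\vee\bar a)+Q(s,a\wedge\bar a)\ge D(s,a)+Q(s,a)+Q(\bar s,\bar a)=Q'(s,a)+Q(\bar s,\bar a).$$
Thus $\max_aQ'-\max_aQ$ is non-decreasing, and so is $G(Q')-G(Q)$. This closes the induction, and the properties pass to the limit. ∎

Summation by parts gives
$$|\langle z-z',g\rangle|\le\operatorname{dist}(z,z')\sum_{s\ge1}|g(s)-g(s-1)|.\tag{11}$$
In particular, a stochastically monotone kernel does not increase $\operatorname{dist}$.

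**Proof of Theorem 3.** Each $\alpha_k$ is non-decreasing in $s$, and $\alpha_k\le\alpha_{k+1}$. For such rules, $P_{\mu_\alpha,z}(\cdot|s)$ is stochastically non-decreasing in $s$, $\alpha$ and $z$. Since $z_0\preceq z_1$, induction gives $z_k\preceq z_{k+1}$ for all $k$.

*The good event.* Suppose that $\operatorname{dist}(z_k,z_{k+1})\le5\iota$, and write $P_k=P_{\mu_{\alpha_k},z_k}$. Then
$$\operatorname{dist}(z_kP_k^t,z_k)\le5\iota t\quad\text{for all }t.\tag{12}$$
An interval is a difference of two tails, so (2) holds with $\sigma=\nu=z_k$ and $C=1$. Call a state *accurate* if $\max_a|\hat Q-Q^*_{z_k}|\le\theta$ there. By Theorem 2 and Markov's inequality, the inaccurate states have $z_k$-mass at most $\eta$, except with conditional probability $\beta/(2R)$.

An empirical distribution function of $n'$ samples has uniform error greater than $\iota$ with probability at most $2e^{-2n'\iota^2}$ (Massart, 1990). Conditionally on $\hat a$, apply this to the current states, to the next states, and to the current states restricted to each set $\{\hat a=a\}$. For the last of these, send all other states to $d+1$. All $m+2$ errors are at most $\iota$, except with probability $\beta/(2R)$.

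With probability at least $1-\beta$, none of these failures occurs in the first $R$ rounds. Assume this from now on. Note that $\iota\le\theta\eta/(48mH^2)$, so $2m\iota\le\eta$. By (11), replacing $\hat z$ by $z_k$ in step 5 changes the test statistic by at most $\eta$.

*Termination.* If a round ends at step 3, then $\operatorname{dist}(z_k,z_{k+1})>\iota$. The mean state then increases by more than $\iota$, so there are at most $d/\iota$ such rounds. If a round passes step 5 without stopping, the non-decreasing sequence $\langle z_k,\alpha_k\rangle\in[0,m-1]$ increases by more than $\eta$. There are at most $m/\eta$ such rounds. Hence the algorithm stops within $R$ rounds.

*Actions are never raised much too far.* In a round $j$ that reaches step 4, we have $\operatorname{dist}(z_j,z_{j+1})\le5\iota$. If $t_a<\infty$, the set $\{s\le t_a:\hat a(s)=a\}$ has $z_j$-mass greater than $2\eta-\iota>\eta$. It therefore contains an accurate state, at which $a$ is within $2\theta$ of optimal. By Lemma 4,
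$$Q^*_z(s,a)\ge Q^*_z(s,a')-2\theta\quad\text{for all }s\ge t_a,\ a'\le a,\ z\succeq z_j .$$
Every nonzero value of $\alpha_{k+1}$ was assigned in this way in some round $j\le k$. Consequently
$$Q^*_{z_k}(s,\alpha_{k+1}(s))\ge Q^*_{z_k}(s,a')-2\theta\quad\text{whenever }a'\le\alpha_{k+1}(s).\tag{13}$$

*The final round.* Let the algorithm stop in round $k$. Consistency holds because $\operatorname{dist}(z_k,z_{k+1})\le5\iota\le\delta$. Discard three sets of states:

- the inaccurate states, of $z_k$-mass at most $\eta$;
- those with $\alpha_{k+1}\ne\alpha_k$, of mass at most $3\eta$ by the stopping rule;
- those with $\hat a>\alpha_{k+1}$, of mass at most $3m\eta$, since each has $s<t_{\hat a(s)}$.

Their total mass is at most $5m\eta$. At every remaining state, (13) with $a'=\hat a(s)$ gives $\Delta_{\alpha_k}(s)\le4\theta$. Therefore
$$\langle z_k,\Delta_{\alpha_k}\rangle\le4\theta+10mH\eta=\frac{2\delta}{3H}.$$

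The function $\max_aQ^*_{z_k}(s,a)$ is monotone in $s$. The function $Q^*_{z_k}(s,\alpha_k(s))$ is monotone on each of at most $m$ intervals. Both take values in $[-H,H]$, so $\Delta_{\alpha_k}$ has total variation at most $4mH$. Combining (10), (11) and (12),
$$\langle z_k,V^*_{z_k}-V_{\mu_{\alpha_k},z_k}\rangle\le\sum_{t\ge0}\gamma^t\Big(\frac{2\delta}{3H}+20mH\iota t\Big)\le\frac{2\delta}3+20mH^3\iota\le\delta .$$

The bounds on $N$ and $R$ follow from $1/\lambda=(17280\,m^2H^5/\delta^2)^\kappa$, $1/\tau\le3\kappa$ and $mH/\delta\ge2$. ∎

## D Proofs of Results in Section 6

**Proof of Proposition 1.** Let $z$ be stationary under $\alpha\equiv0$, and compare the rewards $r\equiv0$ and $r=\mathbf 1\{s=d\}$. The two data sets can be coupled to agree unless some sample has $s=d$, which has probability at most $Nz(d)$.

Suppose that the two targets are more than $2\delta$ apart in the distance (3). Then no output is accurate for both, so $3/4\le1/4+Nz(d)$ and $N\ge1/(2z(d))$. The first target is zero, so it remains to bound the second from below.

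(i) Here $z(d)=\epsilon^d$. Under $\alpha\equiv1$, the agent is at $d$ with probability at least $(1-\tau)^d$ at every time $t\ge d$. Bernoulli's inequality gives $H\gamma^d\ge1$. Hence $Q^*_z(s,1)\ge(1-\tau)^d=3\delta$ for all $s$. Finally, $\epsilon^d=(3\delta)^\kappa$.

(ii) Without trembles, the same argument gives a value of at least $H\gamma^d\ge1$.

(iii) Detailed balance gives $z(s)\propto2^{-s}$, so $z(d)\le2^{-d}$. Under $\alpha\equiv1$, the drift is at least $1/3$ at every state below $d$. The hitting time $T_d$ of $d$ therefore has mean at most $3d$. Thus, for every $s$,
$$\max_aQ^*_z(s,a)\ge V^*_z(s)\ge\mathbb E\gamma^{T_d}\ge1-3d(1-\gamma)=\tfrac12>\tfrac25 .\qquad∎$$
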